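# Near-optimal validation under any number of failures in networks with comparable link capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

To certify a network against $f$ simultaneous failures, an operator must bound link utilization in exponentially many scenarios, with traffic rerouted optimally in each. Chang, Rao and Tawarmalani bounded this worst case using the first level of the Reformulation-Linearization Technique (RLT). The bound was exact in all their experiments, and they asked whether it always is. We answer this question and analyze the whole hierarchy.

We consider networks whose links are bidirectional, whose capacities differ by a factor of at most $R$, and which no $f$ failures can disconnect. The first level has worst-case ratio $\Theta(R)$. A level that depends only on $R$ and $\varepsilon$ has ratio $1+\varepsilon$, whatever the topology, the traffic matrix and the number of failures. For bounded $R$, validation therefore has a polynomial-time approximation scheme. Even with equal capacities, no fixed level is exact, and there is no fully polynomial scheme unless P = NP.

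## 1 Introduction

A wide-area network should carry its traffic after any $f$ failures. Checking one scenario is a multi-commodity flow problem, but a network with $m$ directed links has $\binom mf$ scenarios. Protection schemes such as R3 [19] avoid this enumeration by restricting how traffic is rerouted, so they may reject a design that would work.

Chang, Rao and Tawarmalani [3] kept rerouting fully flexible. They wrote validation as one non-convex program and relaxed it with RLT [17]. The first level matched the optimum in every failure experiment they ran. They left open whether this is a theorem (§6.1 of [3]).

Behind that question lies a larger one: can flexible rerouting be validated accurately at a cost whose exponent does not grow with $f$? The general theory of RLT does not help here, since it promises exactness only at a level as expensive as enumeration.

We show that it can, for bidirectional networks that stay connected and have a bounded capacity ratio $R$. Connectivity is also assumed in [3], and two of the three topologies studied there have $R=1$. In this setting we prove the following.

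- **The hierarchy converges uniformly.** Level $t$ has relative error $O(R\,t^{-1/4}\sqrt{\log t})$, and $O(t^{-1/2}\log t)$ when $R=1$. Neither bound involves $f$ or the size of the network.
- **The first level is approximate but not exact.** Its worst-case ratio is $\Theta(R)$. Even for $R=1$, level $t$ can have relative error $\Omega(1/t)$, and exact validation is strongly NP-hard.
- **Few scenarios matter.** For fixed $R$ and $\varepsilon$, one polynomial-size list of scenarios contains a $(1+\varepsilon)$-worst scenario for every traffic matrix.

The proof treats an RLT solution as a source of random samples of failed links. The gap of the relaxation then becomes a generalization error, in the sense of statistical learning. The main difficulty is that failures may remove all but a $1/(f+1)$ fraction of a cut, so that a small sampling error exceeds the remaining capacity. Two structural results on metrics overcome this.

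Our results are asymptotic, and the constants are large.

## 2 Formalizing the question

### 2.1 The validation problem

**Network model.** The topology is a loopless multigraph on a set $V$ of $n\ge2$ nodes. Each *link* consists of two opposite *arcs*. Let $E$ be the set of arcs and $m=|E|$. For $\emptyset\ne S\subsetneq V$, let $\delta(S)$ be the set of links with exactly one end in $S$, and $\delta^+(S)$ the set of arcs leaving $S$. Fix an integer $f\ge1$. We assume throughout:

- **(A1)** $|\delta(S)|\ge f+1$ for every such $S$.
- **(A2)** Every arc $e$ has capacity $c_e\in[1,R]$.

Opposite arcs may have different capacities. The traffic matrix $d\ge0$ is arbitrary.

A *scenario* is a vector $x\in\{0,1\}^E$ with $\sum_e x_e=f$. Thus arcs fail individually, as in formulation (G) of [3]. Let $U(x)$ be the maximum link utilization (MLU) of an optimal multi-commodity routing on the surviving arcs. Validation asks for $U^*=\max_xU(x)$. The convex hull of the scenarios is
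$$\bar X=\Big\{x\in[0,1]^E:\sum_ex_e=f\Big\}.$$

**Dual form.** Let $\mathcal M$ be the cone of vectors $u\in\mathbb R_{\ge0}^{V\times V}$ with $u_{ii}=0$ and $u_{il}\le u_{ij}+u_{jl}$ for all $i,j,l$. For an arc $e=\langle i,j\rangle$, write $u_e=u_{ij}$. For $z\in\mathbb R^E$ and $D\subseteq E$, put
$$d\cdot u=\sum_{i,j}d_{ij}u_{ij},\qquad z\cdot u=\sum_ez_eu_e,\qquad \operatorname{vol}(u)=\sum_eu_e,\qquad z(D)=\sum_{e\in D}z_e.$$
The *directed cut* $\chi^S\in\mathcal M$ equals 1 on $S\times(V\setminus S)$ and 0 elsewhere.

By LP duality, $U(x)$ is the least $U$ such that
$$d\cdot u\le U\sum_ec_e(1-x_e)u_e\qquad\text{for all }u\in\mathcal M.\tag{1}$$
With $U=U^*$, inequality (1) holds for every $x\in\bar X$, by averaging. By (A1), there are $f$ arc-disjoint paths from any node to any other. Hence
$$f\,u_{ij}\le\operatorname{vol}(u)\qquad\text{for all }u\in\mathcal M\text{ and }i,j\in V.\tag{2}$$

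Formulation (G) uses a larger cone $K\supseteq\mathcal M$, in which $v_{il}\le v_{ij}+v_{jl}$ is imposed only when $\langle i,j\rangle$ is an arc. For $v\in K$, the shortest-path distances under the arc lengths $v_e$ form a vector $u\in\mathcal M$ with $u\ge v$, and with equality on arcs. So any inequality $d'\cdot u\le z\cdot u$ with $d'\ge0$ and $z\in\mathbb R^E$ that holds on $\mathcal M$ also holds on $K$.

### 2.2 The RLT hierarchy

Level $t$ has a vector $v^Q\in\mathbb R^{V\times V}$ for each $Q\subseteq E$ with $|Q|\le t$. This vector stands for $v\prod_{e\in Q}x_e$. The value $U_t$ is the maximum of $d\cdot v^\emptyset$ subject to
$$\sum_{Z'\subseteq Z}(-1)^{|Z'|}v^{Q\cup Z'}\in K\qquad(Q\cap Z=\emptyset,\ |Q|+|Z|\le t),\tag{3}$$
$$\sum_{e\in E}v^{Q\cup\{e\}}=f\,v^Q\qquad(|Q|<t),\tag{4}$$
$$\sum_{e\in E}c_e\big(v^\emptyset_e-v^{\{e\}}_e\big)=1.\tag{5}$$
This is an LP of size $m^{O(t)}$, and $U_1\ge U_2\ge\dots\ge U^*$. Level 1 is the relaxation in §4.2 of [3].

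### 2.3 Main results

**Theorem 1.** *There is an absolute constant $C$ such that, under (A1) and (A2), for every $f$ and $d$:*

*(a) $U_1\le CR\,U^*$.*

*(b) $U_t\le\big(1+CR\,t^{-1/4}\sqrt{\log t}\,\big)U^*$ for all $t\ge2$.*

*(c) If $R=1$, then $U_t\le\big(1+C\,t^{-1/2}\log t\big)U^*$ for all $t\ge2$.*

For $0<\varepsilon\le1$, level $O\big((R/\varepsilon)^4\log^2(2R/\varepsilon)\big)$ therefore has ratio $1+\varepsilon$. For bounded $R$, this is a deterministic polynomial-time approximation scheme in which $f$ is part of the input.

**Theorem 2.** *Among instances satisfying (A1) and (A2):*

*(a) For every $R$, there is one with seven nodes, $f=4$ and $U_1\ge(R/40)\,U^*>0$.*

*(b) For every $t$, there is one with $R=1$ and $U_t\ge(1+\Omega(1/t))\,U^*>0$.*

*(c) For $R=1$, computing $U^*$ is strongly NP-hard, and there is no fully polynomial approximation scheme unless P = NP.*

## 3 Why the relaxations converge

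We state four propositions, which are proved in the Appendix, and then derive Theorem 1. Constants hidden in $O(\cdot)$ are absolute.

### 3.1 Sampling failures

For $z\in\mathbb R^E$, define the seminorm
$$\|z\|=\sup_{0\ne u\in\mathcal M}\frac{|z\cdot u|}{\operatorname{vol}(u)}.$$
A *sample* is a sequence $A=(e_1,\dots,e_k)$ of arcs, with repetition allowed. Its *empirical vector* is $a=\frac fk\sum_i\mathbf 1_{e_i}$. The empirical vector of a second sample $B$ is denoted by $b$. We write $\circ$ for the coordinatewise product.

**Proposition 1.** *Let $k\ge2$ be a power of two, and let $\gamma\in[0,1]^E$. Let $A,B$ be random samples of length $k$ whose concatenation is exchangeable, meaning that its law is invariant under permutations. Then*
$$\mathbb E\,\|\gamma\circ(a-b)\|=O(k^{-1/2}\log k).$$

The bound does not depend on the dimension of $\mathcal M$. The reason is that every $u$ has a spanning tree of length $O(\operatorname{vol}(u)/f)$. Along a traversal of that tree, $u_{ij}$ has bounded variation in each argument.

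### 3.2 Failures that nearly disconnect the network

Proposition 1 measures error against $\operatorname{vol}(u)$. We need to measure it against the surviving volume $(1-x)\cdot u$, which can be $f+1$ times smaller. Say that $x\in\bar X$ *depletes* $u$ if
$$(1-x)\cdot u<\operatorname{vol}(u)/10.$$

**Proposition 2.** *Each $x\in\bar X$ depletes at most one extreme ray of $\mathcal M$. If there is such a ray, it is spanned by a directed cut.*

A sample close to $\bar X$ therefore leaves at most one cut that needs special treatment. For other samples we need a bound that does not deteriorate as $f$ grows.

**Proposition 3.** *Suppose that $d\cdot u\le\kappa\operatorname{vol}(u)$ for all $u\in\mathcal M$, and that $d\cdot\chi^S\le\kappa(|\delta(S)|-f)$ for all cuts $S$. Then, for an absolute constant $C_0$,*
$$d\cdot u\le C_0\kappa\,\big(\operatorname{vol}(u)-f\,u_e\big)\qquad\text{for all }u\in\mathcal M,\ e\in E.$$

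For unit capacities this has a simple meaning. If $d$ fits under all scenarios, then a constant fraction of $d$ fits in the intact network together with $f$ extra units between the ends of any one arc.

### 3.3 From samples to a bound on MLU

Scale $d$ so that $U^*=1$; the case $U^*=0$ is trivial. By (1), Proposition 3 applies with $\kappa=R$. For samples $A,B$ of length $k$, define
$$\operatorname{res}_A(u)=\operatorname{vol}(u)-a\cdot u,$$
$$\Delta(A,B)=\min_{x\in\bar X}\max\Big\{\|a-x\|,\ \|b-x\|,\ \tfrac1R\|c\circ(b-x)\|\Big\}.$$
By (2), $\operatorname{res}_A\ge0$ on $K$.

**Proposition 4.** *Let $U^*=1$ and $0<\beta\le1/20$. For every sample $A$ there is a vector $q^A$ with $0\le q^A\le c$ such that, for every sample $B$ and every $u\in K$,*
$$d\cdot u\le\sum_eq^A_e(1-b_e)u_e+O\Big((R-1)\beta+\frac{R\,\Delta(A,B)}{\beta}\Big)\operatorname{res}_A(u).\tag{6}$$

The first sample locates the exceptional cut, if there is one. The second estimates the failed capacity.

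**Proof of Theorem 1.** Take a feasible solution of level $t$. For a sequence $s$ of at most $t$ arcs, let $v^s$ be the vector indexed by its underlying set. For $|s|<t$, put
$$y^s_e=v^s_e-v^{se}_e\ge0,\qquad w(s)=\sum_ey^s_e.$$
By (5), $1/R\le w(\emptyset)\le1$.

*The first level.* By (4) and Proposition 3,
$$d\cdot v^\emptyset=\frac1f\sum_ed\cdot v^e\le\frac{C_0R}{f}\sum_e\big(\operatorname{vol}(v^e)-fv^e_e\big)=C_0R\,w(\emptyset)\le C_0R.$$
This proves (a). It also proves (b) and (c) for $t\le4$.

*A distribution on samples.* Let $t\ge5$. Let $k$ be the largest power of two with $2k<t$, and put $\eta=k^{-1/2}\log k$. For $|s|\le t-2$, constraints (3) and (4) give
$$0\le y^{sg}_e\le y^s_e,\qquad\sum_{g\in E}y^{sg}_e=f\,y^s_e.\tag{7}$$
Hence $P(s)=w(s)/(f^{2k}w(\emptyset))$ is an exchangeable probability distribution on $E^{2k}$. Write $s=(A,B)$.

When $w(A)>0$, the vector $x^A=\mathbb E_P[b\mid A]$ has entries $w(Ag)/w(A)$. By (7), it lies in $\bar X$. Jensen's inequality and the triangle inequality give
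$$\mathbb E\|\gamma\circ(a-x^A)\|\le\mathbb E\|\gamma\circ(a-b)\|,\qquad\mathbb E\|\gamma\circ(b-x^A)\|\le2\,\mathbb E\|\gamma\circ(a-b)\|.$$
Proposition 1, with $\gamma=\mathbf 1$ and $\gamma=c/R$, now yields $\mathbb E_P\Delta=O(\eta)$.

*The distribution that weights the error.* For $i\le k$ and $s=(e_1,\dots,e_{2k})$, put
$$P_i(s)=\frac{\operatorname{vol}(v^s)-f\,v^s_{e_i}}{f^{2k}w(\emptyset)}\ge0.$$
Let $s'$ be $s$ without its $i$th entry. By (4), summing the numerator over $e_i$ gives $f\,w(s')$. So $P_i$ is a probability distribution, and $s'$ has the same law under $P_i$ as under $P$.

By (2), changing $e_i$ changes $\Delta$ by at most $1/k$. Thus $\mathbb E_{P_i}\Delta\le\mathbb E_P\Delta+1/k=O(\eta)$. Averaging over $i$ gives
$$f^{-2k}\sum_{A,B}\operatorname{res}_A(v^{AB})=w(\emptyset)\le1,\qquad f^{-2k}\sum_{A,B}\Delta(A,B)\operatorname{res}_A(v^{AB})=O(\eta).\tag{8}$$

*Summation.* Apply (6) to $u=v^{AB}$ and sum with weight $f^{-2k}$. By (4), the left side becomes $d\cdot v^\emptyset$. For fixed $A$, constraint (4) also gives
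$$f^{-k}\sum_B\sum_eq^A_e(1-b_e)v^{AB}_e=\sum_eq^A_ey^A_e\le\sum_ec_ey^A_e.$$
By (7) and (5), the sum of the last expression over $A$, with weight $f^{-k}$, is 1. Together with (8), this shows
$$U_t\le1+O\big((R-1)\beta+R\eta/\beta\big).$$
Taking $\beta=\min\{1/20,\sqrt\eta\}$ proves (b). Taking $\beta=1/20$ proves (c). ∎

## 4 Where the relaxations lose accuracy

We describe the networks behind Theorem 2. They are analyzed in the Appendix.

**Unequal capacities.** Take terminals $o,o'$ and middle nodes $z_1,\dots,z_5$. Join each middle node to each terminal by one link of capacity $R$ and two links of capacity 1. Let $f=4$, and let the only demand be one unit from $o$ to $o'$. Some path of capacity $R$ always survives, but the first level cannot certify this.

**Equal capacities.** Take a 3-CNF formula with $f$ variables and $g$ clauses, each on three distinct variables. Create nodes $o,\top,\bot_1,\bot_2,\bot_3$, and write $\bot=\bot_1$. Add one node for each literal and one for each clause. All capacities are 1. The integers $W$ and $L$ are chosen in the Appendix.

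A *tie* $(i,j,l)$ adds $W$ links $ij$, $W$ links $jl$, and $W$ units of demand in each direction between $i$ and $l$. It penalizes metrics in which $j$ is not on a shortest path between $i$ and $l$. Add the following $9+4f+3g$ ties:

- $(o,\bot_i,\top)$ for each $i$, and $(\bot_i,o,\bot_j)$ and $(\bot_i,\top,\bot_j)$ for $i<j$;
- $(\bot,p,\top)$ for each literal or clause node $p$;
- $(p,\bot,\bar p)$ and $(p,\top,\bar p)$ for each variable $p$;
- $(p,y,q)$ and $(\bot,\bar r,y)$ for each clause $p\vee q\vee r$ with node $y$.

For each literal $p$, add one link $op$, called a *chord*. Also add $L$ links $o\bot$. Each of these chords and links comes with one unit of demand in each direction between its ends.

A satisfying assignment yields a bad scenario, in which the arcs from $o$ to the true literals fail. A low level of RLT cannot distinguish this from a formula that is only locally satisfiable.

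## 5 Aiding synthesis and generalizations

### 5.1 One list of scenarios for all demands

**Proposition 5.** *Assume (A1) and (A2), and fix $R$ and $\varepsilon>0$. From the topology, the capacities and $f$, one can compute in polynomial time a list $\mathcal L$ of scenarios such that, for every traffic matrix,*
$$U^*\le(1+\varepsilon)\max_{x\in\mathcal L}U(x).$$

The list supplies an explicit bad scenario. It also reduces validation under failures and any set of demands to polynomially many problems with fixed failures, at a loss of $1+\varepsilon$. Since $U(x)$ is convex in $d$, we obtain an approximation scheme for failures combined with the predicted demands of [3], which form the convex hull of a given list of matrices.

### 5.2 Augmenting capacities

Suppose capacity on arc $e$ costs $\omega_e\ge0$ per unit. As in §5.1 of [3], choose the cheapest $c'\ge c$ such that
$$d\cdot v^\emptyset\le\sum_ec'_e\big(v^\emptyset_e-v^{\{e\}}_e\big)$$
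on the cone defined by (3) and (4). By duality this is an LP of size $m^{O(t)}$. Each of its solutions has MLU at most 1 in every scenario.

Let $c^*\ge c$ be any such valid design whose capacity ratio is at most $R$. By Theorem 1, $(1+\varepsilon)c^*$ is feasible for the LP at a level depending only on $R$ and $\varepsilon$. The computed augmentation therefore costs at most
$$(1+\varepsilon)\sum_e\omega_e(c^*_e-c_e)+\varepsilon\sum_e\omega_ec_e.$$
A guarantee of this form is stated in [3] in terms of the integrality gap, which was not bounded there.

### 5.3 Other validation problems

The sampling argument is not specific to flows. Let $\Pi\subset\mathbb R\times\mathbb R^E$ be a nonempty polytope, and consider
$$\max\Big\{v_0+\sum_ex_ev_e:\ v\in\Pi,\ x\in\{0,1\}^E,\ \sum_ex_e=f\Big\}.$$
Problems of this form arise by dualizing the second stage of a robust LP with a budget of $f$ deviations.

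Level $t$ multiplies the inequalities of $\Pi$, and the inequality $1\ge0$, by products of at most $t$ factors $x_e$ or $1-x_e$. It multiplies the budget equation by monomials in $x$ of degree less than $t$, with or without one coordinate of $v$. Define the Rademacher complexity
$$\mathcal R_k=\max_{e_1,\dots,e_k}\ \mathbb E\,\max_{v\in\Pi}\frac1k\sum_i\zeta_iv_{e_i},$$
where the $\zeta_i$ are independent uniform signs.

**Proposition 6.** *Level $2k$ exceeds the optimum of this problem by at most $2f\mathcal R_k$.*

## 6 Related work

The closest work is [3], which introduced the problem and its relaxation, and showed that the first level is at least as tight as R3 [19] whenever R3 gives a valid bound. FFC [14], Lancet [2] and PCF [11] give certificates for particular rerouting mechanisms. FERN [13] learns to select critical scenarios. We know of no earlier approximation scheme for flexible rerouting with unbounded $f$, and of no earlier bound on this RLT gap that is independent of $f$ and $n$.

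Validation is a form of flow interdiction. For one commodity with general capacities and removal costs, Chestnut and Zenklusen [4] give a $2(n-1)$-approximation and a reduction from Densest $k$-Subgraph. The related $k$-route cut problems have polylogarithmic bicriteria approximations [5, 10]. Those results do not assume (A1) or (A2). Zenklusen [20] gives an approximation scheme for interdicting the global minimum cut. Methods based on cuts alone do not give Theorem 1, because multi-commodity flows and cuts can differ by a logarithmic factor.

In robust optimization, El Housni and Goyal [8] analyze affine policies for covering problems under budgeted uncertainty. Rounding a hierarchy by conditioning on a few variables is established for dense and low-threshold-rank constraint satisfaction problems [1, 6]. We borrow that idea, but control the error by uniform convergence over dual solutions.

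Several tools in our proofs are classical. Symmetrization goes back to Vapnik and Chervonenkis [18], and the dyadic estimate follows Dudley [7]. Karger [12] used tree packings to describe small cuts. The choice of scales in Proposition 3 is modeled on Whitney decompositions. The construction in §4 uses the well-known rigidity of the $K_{2,3}$ metric, together with the lower bounds of Grigoriev [9] and Schoenebeck [16].

## 7 Conclusions

In bidirectional networks with bounded capacity ratio that stay connected under $f$ failures, a fixed level of RLT validates flexible rerouting to any fixed accuracy. The exact agreement observed in [3] does not hold in general, even for equal capacities.

Three questions remain. For equal capacities, the worst error of level $t$ lies between $\Omega(1/t)$ and $O(t^{-1/2}\log t)$, and we do not know its order. Our constant for the first level is about $2\cdot10^6$, so it does not explain the exactness seen in experiments. Finally, our approximation scheme is not polynomial when $R$ is unbounded.

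## A Appendix

For $u\in\mathcal M$, let $\sigma(i,j)=u_{ij}+u_{ji}$. This is a pseudometric. Write $\sigma_g$ for its value on the ends of a link $g$, so that $\sum_g\sigma_g=\operatorname{vol}(u)$. We use the following fact twice.

**Ball fact.** *Take centers at pairwise distance at least $2\rho$. For a link $g=ij$, count the open balls of radius $r$ about these centers that contain exactly one end of $g$. The integral of this count over $0<r\le\rho$ is at most $\sigma_g$.*

Indeed, the integral equals $\sum_z|\psi_z(i)-\psi_z(j)|$, where $\psi_z=(\rho-\sigma(z,\cdot))^+$. At most one $\psi_z$ is nonzero at each node. If only one center contributes, the bound holds because $\psi_z$ is 1-Lipschitz. If two contribute, the sum has the form $2\rho-\sigma(z,i)-\sigma(z',j)$, which is at most $\sigma(i,j)$.

### Proof of Proposition 1

Exchanging the $i$th entries of $A$ and $B$ preserves their joint law. We may therefore insert independent uniform signs $\zeta_i$. It then suffices to show, for fixed arcs $e_1,\dots,e_k$, that
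$$\mathbb E\sup_u\frac{f\,|G(u)|}{\operatorname{vol}(u)}=O(\sqrt k\log k),\qquad\text{where }G(u)=\sum_i\zeta_i\gamma_{e_i}u_{e_i}.$$

**Reduction to one tree.** By the Tutte–Nash-Williams theorem, a $2f$-edge-connected multigraph has $f$ edge-disjoint spanning trees. Doubling every link, we obtain spanning trees $T_1,\dots,T_f$ that together use each link at most twice.

Let $\sigma(T)$ be the total length of a tree $T$. For each $u$, at least half of these trees have $\sigma(T_j)\le4\operatorname{vol}(u)/f$. With $Z_T=\sup_u|G(u)|/\sigma(T)$, it follows that
$$\sup_u\frac{f\,|G(u)|}{\operatorname{vol}(u)}\le\frac8f\sum_jZ_{T_j}.$$
So it suffices to bound $\mathbb EZ_T$ for a fixed tree $T$.

**A grid.** Sort the $k$ tails in a depth-first order of $T$, as $p_1,\dots,p_k$. Sort the heads likewise, as $p'_1,\dots,p'_k$. The sampled arcs occupy cells of a $k\times k$ grid, with one in each row and one in each column. Put $\Gamma(i,j)=u_{p_ip'_j}$.

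For a block $I$ of consecutive rows, let $\ell(I)$ be the sum of $\sigma(p_i,p_{i+1})$ over $i,i+1\in I$. Define $\ell'(J)$ in the same way for columns. Over disjoint blocks, each of $\ell$ and $\ell'$ sums to at most $2\sigma(T)$. On $I\times J$, the function $\Gamma$ varies by at most $\ell(I)+\ell'(J)$.

**Chaining.** At depth $r=0,\dots,\log_2k$, divide the rows and the columns into $2^r$ equal blocks. On each resulting square, let $\Gamma_r$ be the value of $\Gamma$ at the first cell. The last $\Gamma_r$ equals $\Gamma$. The constant $\Gamma_0$ is at most $\sigma(T)$, so it contributes at most $\sqrt k$ to $\mathbb EZ_T$.

Fix $r\ge1$. Let $\zeta(I,J)$ be the sum of $\zeta_i\gamma_{e_i}$ over the samples in the square $I\times J$. Put
$$Y_I=\sum_J|\zeta(I,J)|,\qquad Y'_J=\sum_I|\zeta(I,J)|.$$
On $I\times J$, the difference $\Gamma_r-\Gamma_{r-1}$ is constant. Its absolute value is at most $\ell(\hat I)+\ell'(\hat J)$, where $\hat I,\hat J$ are the parent blocks. Depth $r$ therefore contributes at most $4(\max_IY_I+\max_JY'_J)$ to $Z_T$.

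A row block has $k/2^r$ samples in $2^r$ squares. By Cauchy–Schwarz, $\mathbb EY_I\le\sqrt k$. By independence, $\operatorname{Var}Y_I\le k/2^r$. Hence
$$\mathbb E\max_IY_I\le\sqrt k+\Big(\sum_I\operatorname{Var}Y_I\Big)^{1/2}\le2\sqrt k.$$
The same holds for columns. Thus $\mathbb EZ_T\le(1+16\log_2k)\sqrt k$. ∎

### Proof of Proposition 2

Let $x$ deplete $u$, and put $\rho=\operatorname{vol}(u)/(10f)$. Since $x$ is an average of scenarios, some set $F$ of $f$ arcs satisfies $\sum_{e\notin F}u_e<f\rho$. Some arc $\langle p,p'\rangle\in F$ then has $u_{pp'}>9\rho$.

**There are only two clusters.** Suppose a node $z$ has $\sigma$-distance at least $2\rho$ from both $p$ and $p'$. For $0<r\le\rho$, the open balls of radius $r$ about $p,p',z$ are disjoint. Their boundaries have total size at least $3f$. Links containing an arc of $F$ account for at most $2f$ of this total. Applying the ball fact to the other links gives $f\rho\le\sum_{e\notin F}u_e$, a contradiction.

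Let $S=\{z:\sigma(p,z)<2\rho\}$. Every other node is at distance less than $2\rho$ from $p'$. So $u_{ij}<4\rho$ when $i,j$ are on the same side, and $u_{ij}>5\rho$ when $i\in S$ and $j\notin S$.

**A cut can be subtracted.** The vector $u-\rho\chi^S$ is nonnegative. The slack $\chi^S_{ij}+\chi^S_{jl}-\chi^S_{il}$ is zero unless $i,l$ are on one side and $j$ is on the other. In that case it equals 1, while the slack of $u$ exceeds $5\rho-4\rho$. Hence $u-\rho\chi^S\in\mathcal M$. If $u$ spans an extreme ray, it is therefore a multiple of $\chi^S$.

**The cut is unique.** If $x$ depletes $\chi^S$, then $x(\delta^+(S))>0.9f$ and $|\delta(S)|<10f/9$. Two depleted cuts $S,S'$ thus share more than $0.8f$ arcs. The boundary of $S\triangle S'$ is $\delta(S)\triangle\delta(S')$, so it has fewer than $2(10/9-0.8)f<f$ links. By (A1), $S'=S$ or $S'=V\setminus S$. The latter is impossible, because complementary cuts share no arc. ∎

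### Proof of Proposition 3

We dominate $\sigma$ by a metric of small volume plus a combination of cuts with little excess over $f$.

Let $e=\langle p,p'\rangle$ and $\Lambda=\sigma(p,p')$. Define the *height* $\phi(z)=\min\{\sigma(p,z),\Lambda\}$. For a set $D$ of links, put $\mu(D)=|D|/f$. Every cut has $\mu\ge1$.

Let $C_r$ be the set of links with exactly one end of height at most $r$. Put $\operatorname{ex}(r)=\mu(C_r)-1$ for $0\le r<\Lambda$, and $\operatorname{ex}(r)=0$ otherwise. Then $\operatorname{ex}(r)\ge0$ and $\mu(C_r)\le1+\operatorname{ex}(r)$ for all real $r$. For a link $g=ij$, put $\ell_g=\sigma_g-|\phi(i)-\phi(j)|\ge0$.

Let $\xi$ be the measure on $\mathbb R$ with density $\operatorname{ex}$ and, for each link $g$, an atom of mass $\ell_g/f$ at the height of its lower end. Its total mass is
$$\Xi=\operatorname{vol}(u)/f-\Lambda\le\big(\operatorname{vol}(u)-fu_e\big)/f.$$
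For an interval $J$, let $V(J)=\phi^{-1}(J)$. The links with both ends in $V(J)$ satisfy
$$\sum\ell_g/f\le\xi(J),\qquad\sum\sigma_g/f\le|J|+\xi(J).\tag{9}$$

A *dyadic interval* has the form $I=(i2^j,(i+1)2^j]$ with $i,j\in\mathbb Z$. For odd $h$, let $hI$ be the concentric interval made of $h$ translates of $I$. The outer two translates are its *end pieces*.

Call $I$ *light* if $\xi(11I)\le|I|/100$. Call it *split* if it is light and $V(3I)$ contains nodes $z,z'$ with
$$200|I|\le\sigma(z,z')<400|I|.$$
There are finitely many split intervals. Fix such a pair $z,z'$ for each.

**Step 1: a split interval has two sides.** We claim that every node of $V(9I)$ is at distance less than $40|I|$ from $z$ or $z'$. Otherwise, three nodes of $V(9I)$ are pairwise at least $40|I|$ apart.

Choose $r_1<r_2$ in the two end pieces of $11I$, each with $\operatorname{ex}\le0.01$. Intersect $V((r_1,r_2])$ with the open balls of radius $r$ about the three nodes. For $0<r\le20|I|$, this gives three disjoint nonempty sets. Links leaving $V((r_1,r_2])$ contribute at most $2.02$ to the total $\mu$ of their boundaries. Average over $r$, and apply the ball fact and (9) to the links inside. We obtain
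$$3\le2.02+11.01/20,$$
which is false.

Thus $V(9I)$ has two *sides*, one near $z$ and one near $z'$. Distances within a side are less than $80|I|$. Distances between the sides lie strictly between $120|I|$ and $480|I|$. A link joining the sides has $\ell_g\ge|I|$. By (9), for $h\in\{5,9\}$, such links inside $V(hI)$ have
$$\mu\le\xi(hI)/|I|.\tag{10}$$

**Step 2: a split interval yields a small cut.** Choose $r_1<r_2$ in the two end pieces of $5I$ with $\operatorname{ex}(r_1)+\operatorname{ex}(r_2)\le\xi(5I)/|I|$. The sides divide $T_I=V((r_1,r_2])$ into nonempty sets $S_I$ and $S'_I$.

Let $H_I=C_{r_1}\cap C_{r_2}$ be the set of links that jump over $T_I$. By (10),
$$\mu(\delta(S_I))+\mu(\delta(S'_I))\le\mu(C_{r_1})+\mu(C_{r_2})-2\mu(H_I)+2\xi(5I)/|I|.$$
Since $\mu(\delta(S'_I))\ge1$, this gives
$$\big(\mu(\delta(S_I))-1\big)+2\mu(H_I)\le3\xi(5I)/|I|\le0.03.\tag{11}$$
The cut $S_I$ separates any two nodes of $V(3I)$ that are at least $200|I|$ apart.

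**Step 3: split intervals have bounded overlap.** Suppose that $I$ and $I'$ are split, that $5I$ meets $5I'$, and that $|I'|\ge8|I|$. Then $5I\subseteq7I'$. The set $T_I$ has diameter less than $480|I|\le60|I'|$, so it lies in one side of $I'$. The other side contains a node $y\in V(3I')$, and $y\notin T_I$.

Let $r_1,r_2$ be the heights chosen for $I$ in Step 2. Assume that $\phi(y)>r_2$; the case $\phi(y)\le r_1$ is symmetric. Choose $r_3$ in the right end piece of $9I'$ with $\operatorname{ex}(r_3)\le0.01$. Let $Y$ consist of the nodes on the side of $y$ with heights in $(r_2,r_3]$, and let $Y'=\{\phi\le r_3\}\setminus Y$. Both sets are nonempty.

A link between $Y$ and $Y'$ either belongs to $H_I$ or joins the two sides of $I'$. By (10) and (11),
$$2\le\mu(\delta(Y))+\mu(\delta(Y'))\le\mu(C_{r_3})+2(0.015+0.01)\le1.06,$$
a contradiction.

Hence each real number lies in $5I$ for split intervals $I$ of at most three lengths, and for at most five of each length. By (11),
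$$\sum_{I\text{ split}}|I|\big(\mu(\delta(S_I))-1\big)\le45\,\Xi.\tag{12}$$

**Step 4: intervals that are not light.** For each ordered pair $(i,j)$ with $\sigma(i,j)>0$, let $I_{ij}$ be the dyadic interval containing $\phi(i)$ with
$$200|I_{ij}|\le\sigma(i,j)<400|I_{ij}|.$$
Let $\Omega$ be the union of the intervals $11I_{ij}$ for which $I_{ij}$ is not light. Each has length less than $1100\,\xi(11I_{ij})$. A minimal subfamily with the same union covers each point at most twice. Therefore $|\Omega|\le2200\,\Xi$.

Give each link $g$ a new length: $\ell_g$ plus the length of the part of $\Omega$ between the heights of its ends. Let $\tau$ be the resulting shortest-path metric. Then
$$\sum_g\tau_g/f\le\sum_g\ell_g/f+\int_\Omega(1+\operatorname{ex})\le2201\,\Xi.\tag{13}$$

If $I=I_{ij}$ is not light, then $\tau(i,j)\ge|I|$. Indeed, a path from $i$ to $j$ that stays in $V(11I)$ keeps its full $\sigma$-length. A path that leaves $V(11I)$ crosses at least $5|I|$ of height inside $\Omega$.

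**Step 5: domination.** We claim that, for all $i,j$,
$$\frac{\sigma(i,j)}{400}\le\tau(i,j)+|\phi(i)-\phi(j)|+\sum_{I\text{ split}}|I|\,\big(\chi^{S_I}_{ij}+\chi^{S_I}_{ji}\big).\tag{14}$$
Assume $\sigma(i,j)>0$, and let $I=I_{ij}$. If $I$ is not light, the first term is at least $|I|$. If $\phi(j)\notin3I$, the second term is at least $|I|$. Otherwise $I$ is split and $S_I$ separates $i$ from $j$. This proves (14).

Multiply (14) by $d_{ij}$ and sum over all pairs. We bound the three terms in turn.

- By the first hypothesis and (13), $\tau$ contributes at most $2\kappa f\cdot2201\,\Xi$.
- By the second hypothesis, the demand across a cut $S$ in both directions is at most $2\kappa f(\mu(\delta(S))-1)$. The height difference is the integral of the cuts $\{\phi\le r\}$ over $0\le r<\Lambda$. So it contributes at most $2\kappa f\,\Xi$.
- By (12), the last term contributes at most $2\kappa f\cdot45\,\Xi$.

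Since $u\le\sigma$, the proposition holds with $C_0=800\cdot2247$. ∎

### Proof of Proposition 4

Both sides of (6) are linear in $u$, and $\mathcal M$ is a pointed polyhedral cone. By §2.1, it suffices to check the extreme rays of $\mathcal M$. Write $\Delta=\Delta(A,B)$, and let $x$ attain this minimum. Which of the following cases applies depends only on $A$.

**Case 1: $\|a-x'\|>1/20$ for every $x'\in\bar X$.** Take $q^A=0$. Averaging Proposition 3 over the entries of $A$ gives $d\cdot u\le C_0R\operatorname{res}_A(u)$. This implies (6), since $\Delta/\beta>1$.

In the remaining cases, some $x'\in\bar X$ has $\|a-x'\|\le1/20$. Apply Proposition 2 to $x'$. Every extreme ray, except possibly one directed cut, satisfies
$$\operatorname{res}_A(u)\ge\operatorname{vol}(u)/20.\tag{15}$$

**Case 2: every extreme ray satisfies $\operatorname{res}_A(u)\ge\beta\operatorname{vol}(u)$.** Take $q^A=c$. By (1),
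$$d\cdot u\le\sum_ec_e(1-x_e)u_e\le\sum_ec_e(1-b_e)u_e+R\Delta\operatorname{vol}(u),$$
and (6) follows.

**Case 3: the exceptional cut $\chi^S$ has $\operatorname{res}_A(\chi^S)<\beta\operatorname{vol}(\chi^S)$.** Let $D=\delta^+(S)$. Then $|D|-a(D)<\beta|D|$ and $a(D)\le f$. Hence
$$|D|<2f,\qquad|D|-a(D)<2\beta f.$$
Let $F$ consist of $f$ arcs of $D$ with the largest capacities, and let $\theta$ be the least capacity in $F$. Define $q=q^A$ to equal $\theta$ on $F$ and $c$ elsewhere.

On the exceptional ray there is no error. Indeed, $q\le\theta$ on $D$ and $b(D)\le f$, so
$$\sum_{e\in D}q_e(1-b_e)\ge q(D)-f\theta=c(D\setminus F)\ge d\cdot\chi^S.$$
The last step is (1) for the scenario $F$.

For any other extreme ray, (1) gives
$$d\cdot u-\sum_eq_e(1-b_e)u_e\le\theta\,(b-x)\cdot u+\sum_e(c_e-q_e)(1-x_e)u_e+\sum_e(q_e-\theta)(b_e-x_e)u_e.$$
The vector $c-q$ vanishes outside $F$. The vector $q-\theta$ vanishes on $F$ and is nonpositive on $D$. All entries of both have absolute value at most $R-1$. Using (2) and $f-x(F)=x(E\setminus F)$, the right side is at most
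$$\Big(R\Delta+\frac{R-1}f\big[2x(E\setminus F)+b(E\setminus D)\big]\Big)\operatorname{vol}(u).$$

Both $|D\setminus F|$ and $a(E\setminus D)$ are at most $|D|-a(D)<2\beta f$. Testing the seminorms on $\chi^S$ gives
$$x(E\setminus D)\le(2\beta+2\Delta)f,\qquad b(E\setminus D)\le(2\beta+4\Delta)f.$$
In particular, $x(E\setminus F)\le(4\beta+2\Delta)f$. The error is therefore at most $(10(R-1)\beta+9R\Delta)\operatorname{vol}(u)$. Now (15) gives (6). ∎

### Proof of Theorem 2

**Part (a).** Use the first network of §4. Every cut has at least six links. One of the five paths of capacity $R$ survives any four failures, so $U^*\le1/R$.

Put $\mathrm{out}^j=\chi^{\{z_j\}}$, $\mathrm{in}^j=\chi^{V\setminus\{z_j\}}$ and $h=\sum_j(\mathrm{out}^j+\mathrm{in}^j)$. Then $h_e=1$ on every arc. Let $y$ be the unit vector of the pair $(o,o')$. If $u\in\mathcal M$ has $u_{oo'}=0$ and $u_{oz_j}+u_{z_jo'}\ge1$ for all $j$, then $u+y\in K$.

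Set $v^\emptyset=h+y$, and define $v^{\{e\}}$ as follows:

- on the two links of capacity $R$ at $z_j$, use $\mathrm{out}^j$ for the arcs leaving $z_j$ and $\mathrm{in}^j$ for the arcs entering it;
- on four of the other 40 arcs, use $h/2+y$;
- on the remaining arcs, use 0.

These vectors sum to $4v^\emptyset$. Both $v^{\{e\}}$ and $v^\emptyset-v^{\{e\}}$ lie in $K$ for every $e$. The left side of (5) equals 38, and $d\cdot v^\emptyset=1$. Rescaling gives $U_1\ge1/38$.

**Parts (b) and (c).** Use the second network of §4. The *slack* of a tie $(i,j,l)$ is $\sigma(i,j)+\sigma(j,l)-\sigma(i,l)\ge0$. Let $\pi$ be the sum of all slacks. By construction,
$$d\cdot u=\operatorname{vol}(u)-W\pi.\tag{16}$$

*Unsatisfiable formulas.* Suppose every assignment falsifies at least $\nu\ge1$ pairwise variable-disjoint clauses. Fix $u\in\mathcal M$ and put $h=\sigma(o,\bot)$. Write $\approx$ for equality up to $O(\pi)$.

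The first group of ties gives
$$\sigma(o,\bot_i)+\sigma(o,\bot_j)\approx\sigma(\top,\bot_i)+\sigma(\top,\bot_j)$$
for all three pairs $i<j$. Hence $\sigma(o,\bot_i)\approx\sigma(\top,\bot_i)$. These two distances sum to approximately $\sigma(o,\top)$, so all six are approximately $h$.

For a literal or clause node $p$, put $z_p=\sigma(\bot,p)$. The next two groups give $z_p+\sigma(p,\top)\approx h$ and, for literals, $z_p+z_{\bar p}\approx h$. Averaging the routes through $\bot$ and $\top$ shows that any two such nodes are within $h+O(\pi)$ of each other. Thus every link other than a chord has length at most $h+O(\pi)$. The chord $op$ has length at most $h+z_p$.

For a clause $p\vee q\vee r$ with node $y$, the last group gives
$$z_y\le\tfrac12\big(z_p+z_q+\sigma(p,y)+\sigma(y,q)\big)\le z_p+z_q+\pi,\qquad z_{\bar r}\le z_y+\pi.$$
Therefore $z_p+z_q+z_r\ge h-O(\pi)$.

For each variable $i$, declare false the literal with the smaller $z$-value, and call that value $\lambda_i$. The disjoint falsified clauses give $\sum_i\lambda_i\ge\nu h-O(f\pi)$. A scenario $x$ touches at most $f$ links, so
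$$x\cdot u\le\frac{3fh}2+\sum_{p\text{ literal}}\Big(z_p-\frac h2\Big)^++O(f\pi)\le2fh-\sum_i\lambda_i+O(f\pi)\le(2f-\nu)h+C_1f\pi,$$
where $C_1$ is an absolute positive integer. Choose
$$W=2C_1f,\qquad L_0=2W(9+4f+3g)+4f,\qquad L=\lceil4f/\nu\rceil L_0.$$
The ties connect all nodes and $W>f$, so (A1) holds.

Put $\gamma=(2f-\nu)/L\le1/2$. Since $\operatorname{vol}(u)\ge Lh$, we have $x\cdot u\le\gamma\operatorname{vol}(u)+(1-\gamma)W\pi$. By (16), this gives $(1-x)\cdot u\ge(1-\gamma)\,d\cdot u$. Hence
$$U^*\le1/(1-\gamma).\tag{17}$$

*Assignments.* Give $\{o,\top\}\cup\{\bot_1,\bot_2,\bot_3\}$ the path metric of $K_{2,3}$. For an assignment $\alpha$, place the true literals at $\top$ and the false ones at $\bot$. Place the node of a clause $p\vee q\vee r$ at $\top$ if $p\vee q$ is true, and at $\bot$ otherwise. This defines a pseudometric $\sigma^\alpha$. The vector
$$u^\alpha_{ij}=\tfrac12\big(\sigma^\alpha(i,j)+\sigma^\alpha(o,j)-\sigma^\alpha(o,i)\big)$$
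lies in $\mathcal M$, and its symmetrization is $\sigma^\alpha$.

Let $x^\alpha$ fail the arcs $\langle o,p\rangle$ for the $f$ true literals $p$. Then $x^\alpha\cdot u^\alpha=2f$. Chords have length at most 2 and other links have length at most 1, so $L\le\operatorname{vol}(u^\alpha)\le L+L_0$. Every tie has zero slack, except the tie $(\bot,\bar r,y)$ of a falsified clause.

If the formula is satisfiable, the network with the same parameters $W$ and $L$ therefore has
$$U^*\ge\frac1{1-\gamma'},\qquad\text{where }\gamma'=\frac{2f}{L+L_0}\ge\frac{2f-\nu/2}L.\tag{18}$$
The bounds (17) and (18) differ by a factor of at least $1+\nu/(2L)$.

Take $\nu=1$. All numbers in the instance are polynomially bounded, and the gap is inverse polynomial. This reduction from 3-SAT proves (c).

*Fooling level $t$.* We use the following result [9, 16]. There is a constant $\alpha_0>0$ such that a random system of $30f$ three-variable parity equations on $f$ variables has this property with probability $1-o(1)$: each set of at most $\alpha_0f$ variables carries a distribution on assignments satisfying all equations inside it, and these distributions have consistent marginals.

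Fix an assignment to at least $f/2$ variables. For large $f$, a random equation lies within those variables and is violated with probability at least $1/20$. Since $3^f(19/20)^{30f}\to0$, with high probability every such partial assignment violates an equation. For any full assignment, a maximal variable-disjoint family of violated equations then covers more than $f/2$ variables.

Fix a system with both properties, with $f=\Theta(t)$ large enough that $\alpha_0f\ge t+6$. Replace each equation by four clauses. Then (17) holds with $\nu=\lceil f/6\rceil$, and $L=O(f^2)$.

The local distributions define a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\alpha_0f$ in the assignment. Put
$$v^Q=\tilde{\mathbb E}\Big[u^\alpha\prod_{e\in Q}x^\alpha_e\Big].$$
The position of each node depends on at most two variables, and each $x^\alpha_e$ on at most one. So each inequality in (3) is the expectation of a nonnegative function of at most $t+6$ variables. Constraint (4) holds because $\sum_ex^\alpha_e=f$ identically.

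Every tie has expected slack zero. Hence $d\cdot v^\emptyset=\operatorname{vol}(v^\emptyset)\in[L,L+L_0]$, while the left side of (5) is $\operatorname{vol}(v^\emptyset)-2f$. Rescaling gives $U_t\ge1/(1-\gamma')$. Therefore
$$U_t/U^*\ge1+\nu/(2L)=1+\Omega(1/t).\qquad∎$$

### Proof of Proposition 5

Fix $t$ and $k$ as in the proof of Theorem 1. The list has two parts.

- For each pair of samples $(A,B)$, compute a minimizer $x$ of $\Delta(A,B)$. This is a polynomial-size LP, because $\|z\|\le\Delta$ says that both functionals $u\mapsto\Delta\operatorname{vol}(u)\pm z\cdot u$ lie in the dual cone of $\mathcal M$. Write $x$ as an average of at most $m+1$ scenarios, and list them.
- For each directed cut with fewer than $2f$ arcs, list a scenario that fails $f$ of its arcs with the largest capacities. By (A1), these cuts have less than twice the minimum cut size. They can therefore be enumerated in polynomial time [15].

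Scale $d$ so that $\max_{x\in\mathcal L}U(x)=1$. Any listed scenario gives $d\cdot u\le R\operatorname{vol}(u)$. The cut hypothesis of Proposition 3 holds with $\kappa=2R$. For small cuts it follows from the list, and for the others from $|\delta(S)|\le2(|\delta(S)|-f)$.

Apart from Proposition 3, the proof of Theorem 1 uses $U^*=1$ only in Cases 2 and 3 of Proposition 4. There, (1) is applied only to the minimizers $x$ and to the small-cut scenarios above. The same proof thus gives
$$U^*\le U_t\le1+O\big(R\,t^{-1/4}\sqrt{\log t}\big).$$
Choose $t$ so that the error is at most $\varepsilon$. ∎

### Proof of Proposition 6

For a sequence $s$, let $y^s$ and $v^s$ be the variables for $\prod_{e\in s}x_e$ and $v\prod_{e\in s}x_e$. Then $y^s/f^{2k}$ is an exchangeable distribution on sequences $s=(A,B)$ of length $2k$.

If $y^A=0$, then $v^A=0$, because $\Pi$ is bounded. Otherwise $u^A=v^A/y^A$ lies in $\Pi$, and $\mathbb E[b\mid A]$ lies in $\bar X$. By the budget equations, the relaxed objective equals $\mathbb E[u^A_0+a\cdot u^A]$. On the other hand, $\mathbb E[u^A_0+b\cdot u^A]$ is at most the true optimum.

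The difference is at most $\mathbb E\max_{v\in\Pi}(a-b)\cdot v$. Inserting random signs, as in Proposition 1, bounds this by $2f\mathcal R_k$. ∎
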